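\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RF}{R_T^{\mathrm{FTL}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Following the Leader Without Knowing the Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-stationary A/B test, an agent who knew when the environment changes could
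run Follow-The-Leader (FTL) and restart it at every change. Existing algorithms
approach this ideal under gap or variance conditions, which fail as soon as two
different versions tie for first place. We show that no condition is needed. We give
a polynomial-time algorithm, \emph{Follow-The-Nearest-Leader}, whose pseudo-regret on
\emph{every} piecewise i.i.d.\ instance with $K$ versions, $N$ segments and $T$ rounds
is at most $\mathrm{polylog}(KT)\,(\RF+N)$. Here $\RF$ is the pseudo-regret, on that
same instance, of FTL restarted at the true change points.

The result depends on the structure of FTL: for other learners, not knowing the change
points can raise the pseudo-regret from $O(\log T)$ to $\Omega(T^{1/3})$. The proof
rests on a Gaussian approximation of the law of the smoothed leader, with small
relative error in each coordinate and no assumption on the covariance.
\end{abstract}

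\section{Introduction}
A service that maintains several versions of a system must keep deciding which one to
use. In a fixed environment the obvious rule is to use the version with the best record
so far. This rule, Follow-The-Leader (FTL), has no parameters, and it profits from
large gaps, low noise and correlations between versions without being told about them.
If the environment changed at known times, one would restart the rule at those times.
Mu\~noz Medina, Vassilvitskii and Yin~\cite{mvy} start from this ideal and design
Follow-The-Best-Interval (FTBI) to imitate it when the times are unknown.

How close to the ideal can one get? The known answers assume, in one form or another,
that each stationary period has a single clear winner. That is a strong assumption for
A/B tests, where many changes to a system are neutral or nearly so. Ties look harmless,
since it does not matter which of two tied versions is used. But the noise accumulated
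during a tie resembles evidence, and it delays the response to the next change. We will
see that one tie followed by one change makes FTBI lose $\Omega(\sqrt T)$, while the
restarted leader loses at most $1$.

The main result of this paper is an algorithm that matches the restarted leader up to
polylogarithmic factors on every instance. The comparison is with the actual
pseudo-regret of FTL. Therefore any reason for FTL to do well on stationary data,
whether or not it has been analyzed, carries over to data with unknown change points.

Section~\ref{sec:setup} defines the model, Section~\ref{sec:alg} the algorithm, and
Section~\ref{sec:analysis} gives the guarantee. Section~\ref{sec:lower} contains examples
and lower bounds. The technical proofs are in the Appendix.

\subsection{Expert Learning}
We treat each version as an expert whose reward is observed in every round. Time is
divided into $N$ unknown segments, and rewards are i.i.d.\ within a segment. The
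\emph{pseudo-regret} measures the expected loss relative to the best mean in each segment.

The usual approach runs copies of a learner on windows of different lengths and
aggregates them. Aggregation costs about the standard deviation of the cumulative
difference between two copies. If the best expert is unique, good copies eventually
agree and this cost is small. With ties, two copies can both be optimal and disagree
forever. The cost is then of order $\sqrt T$, although FTL may have no pseudo-regret at all.

No better aggregation rule can remove this difficulty for all learners
(Theorem~\ref{thm:lower}(b)). We use a property of FTL instead. Roughly, \emph{a mixture
of plausible leaders for a short window is close to a mixture of plausible leaders for
a longer window, unless it has a large gap}. The squared distance is bounded by the gap
times the pseudo-regret of FTL. So a variance condition of the kind that other analyses
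assume holds automatically, once we use the right sets and the right constant.

\subsection{Related work}
Tracking the best expert goes back to Herbster and Warmuth~\cite{hw}. Reductions over
windows of geometrically increasing lengths were developed
in~\cite{hs,dgs,reset}. The RESET algorithm of Pasteris et al.~\cite{reset} has the
optimal worst-case regret $O(\sum_i\sqrt{|\T_i|\log K})$ on every segmentation
$\T_1,\dots,\T_N$. Our recursion over a dyadic tree has the same shape as theirs.

Warmuth and Koolen~\cite{wk} asked for a counterpart of FTL on piecewise i.i.d.\ data.
Suppose each segment has a unique best expert with gap at least $\Delta$. Then FTBI has
pseudo-regret $O(N^2\Delta^{-3}\log^3T)$ for two experts~\cite{mvy}, and AdaNormalHedge
has $O(N\Delta^{-1}\log(KT))$~\cite{anh}. Second-order bounds give fast rates under the
more general Bernstein condition~\cite{kgv}, and second-order bounds for changing
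environments appear in~\cite{whl,clw}. The Bernstein condition forces all optimal
experts to have almost surely equal rewards. Gafni et al.~\cite{giz} study the cost of
unknown change points for estimating a mean under squared error.

The closest results in spirit are FlipFlop~\cite{ff} and SMART~\cite{smart}, which are
within a constant factor of FTL on every sequence. They concern a single segment and
the regret against the best expert in hindsight. For two tied experts that regret is of
order $\sqrt T$, while the pseudo-regret is zero. We know of no earlier
instance-by-instance comparison with the pseudo-regret of the restarted leader.

Several of our tools are known. Following the leader of a random subsample is the
dropout method of van Erven et al.~\cite{dropout}, and averaging over subsamples is
bagging~\cite{breiman}. Combining two strategies at almost no cost to one of them is
due to Even-Dar et al.~\cite{ekmw} and Sani et al.~\cite{snl}; we implement it by
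betting~\cite{op,cutkosky}. Our Gaussian approximation uses Lindeberg's method with a
smoothed maximum, as in~\cite{chatterjee}; see also~\cite{cck}. Those arguments smooth
at a scale polynomial in the sample size and bound additive errors. We need a
polylogarithmic scale and relative errors. We obtain them from a variational formula of
the type introduced by Ball, Barthe and Naor~\cite{bbn}, together with the tensorization
argument used for hypercontractivity and its reverse~\cite{mos}.

\section{Setup}\label{sec:setup}
There are $K\ge2$ versions and $T\ge2$ rounds. In round $t$ the agent chooses a
distribution $p_t$ on $[K]$, observes a vector $r_t\in[0,1]^K$ and earns $\ip{p_t}{r_t}$.
It may split its traffic according to $p_t$ or draw one version from $p_t$.

The rounds are partitioned into intervals $\T_1,\dots,\T_N$, called segments. The
vectors $r_t$ are independent, and $r_t\sim\D_i$ for $t\in\T_i$. The distributions
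$\D_i$ are arbitrary; in particular, the coordinates of $r_t$ may be dependent. Let
$\mu_i$ be the mean of $\D_i$, and let $\Delta_i(k)=\max_l\mu_i(l)-\mu_i(k)$ define its
vector of gaps. The agent knows only $K$ and $T$.

\begin{definition}
The shifting pseudo-regret is $R_T=\sum_{i=1}^N\sum_{t\in\T_i}\E\ip{p_t}{\Delta_i}$.
If $S_n$ is a sum of $n$ independent draws from $\D_i$, let
\[
\phi_i(n)=\E\min\{\Delta_i(k):k\in\argmax\nolimits_l S_n(l)\},\qquad
\rho_i=\sum_{n=0}^{|\T_i|-1}\phi_i(n),\qquad \RF=\sum_{i=1}^N\rho_i .
\]
\end{definition}
Thus $\RF$ is the pseudo-regret of FTL when it is restarted at the true change points
and ties between leaders are broken in its favor. Any other tie-breaking rule gives a
value at least as large.

We write $\ell=\ln(KT)$. The notations $a\lesssim b$ and $a=O(b)$ hide universal
constants only. Inequalities between vectors are coordinatewise, and a scalar added to a
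vector is added to every coordinate.

\section{Follow-The-Nearest-Leader}\label{sec:alg}
Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, the intervals of \emph{level} $j$ are
\[
\I_j=\{[a2^j+1,(a+1)2^j]:a=0,1,2,\dots\}.
\]
For $a\ge1$, the \emph{predecessor} $I^-$ of such an interval $I$ is the interval of the
same level just before it. In each round, Follow-The-Nearest-Leader (FTNL) passes a
distribution up through the levels. Each level proposes a challenger to the distribution
it receives, and tests one against the other.

\paragraph{Plausible leaders.}
Let $\tau=\ell^3$ and $\alpha=\ell^{-5}$, and let $\sigma$ be the softmax map
$\sigma_k(x)=e^{x_k/\tau}/\sum_le^{x_l/\tau}$. For a vector $p\ge0$, let $\Q(p)$ be the
set of distributions $q$ with $q\le p$. For $I\in\I_j$ with $j\ge1$ and with a
predecessor, define
\[
\hat p_I=\E_\xi\,\sigma\Big(\sum_{s\in I^-}\xi_sr_s\Big),\qquad
\Q_I=\Q\big(e^{\kappa j/\ell}\hat p_I\big),\qquad
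\|w\|_I^2=2^{-j}\sum_{s\in I^-}\ip{w}{r_s}^2 .
\]
The $\xi_s$ are independent Bernoulli$(\alpha)$ variables, and $\kappa$ is a universal
constant fixed in Appendix~\ref{app:main}. Since $J\le2\ell$, we have
$e^{\kappa j/\ell}=O(1)$. The challenger is the point of $\Q_I$ \emph{nearest} to the
incoming distribution. This choice avoids moving mass between tied versions because of noise.

\paragraph{The test.}
Each such interval runs its own copy of the following procedure. It receives numbers
$d_t\in[-1,2]$, the advantages of the challenger. It keeps a wealth $W_\eta$, initially
$T^{-2}$, for each $\eta\in\{2^{-1},\dots,2^{-J}\}$. In round $t$ it computes
$u_t=\sum_\eta\eta W_\eta$ and outputs $w_t=\min\{1,u_t\}$. It then multiplies each
$W_\eta$ by $1+\eta d_t$, unless $u_t>1$ and $d_t>0$.

\begin{lemma}\label{lem:test}
For every input sequence and every $\eta\in\{2^{-1},\dots,2^{-J}\}$,
\[
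\sum_tw_td_t\ge-\frac1T
\qquad\text{and}\qquad
\sum_t(1-w_t)d_t\le\eta\sum_td_t^2+\frac{4\ell}{\eta}.
\]
\end{lemma}
By the first inequality, a level whose data is out of date does almost no harm over its
interval. To make long windows preferable when all else is equal, a challenger of level
$j$ carries a \emph{handicap} $\theta_j=\min\{1,\ell^92^{-j}\}$.
Algorithm~\ref{alg} puts the parts together. There $\theta_j\le c^{j-1}_t\le1$, so
$d^j_t\in[-1,2]$.

\begin{algorithm}
\caption{Follow-The-Nearest-Leader}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Let $b^0_t$ be uniform on $[K]$ and let $c^0_t=\theta_0=1$.
\FOR{$j=1,\dots,J$, with $I\in\I_j$ the interval containing $t$}
\IF{$I$ has no predecessor}
\STATE $(b^j_t,c^j_t)=(b^{j-1}_t,c^{j-1}_t)$
\ELSE
\STATE Take $q^j_t\in\argmin_{q\in\Q_I}\|q-b^{j-1}_t\|_I$, and take $w^j_t$ from the test of $I$.
\STATE $(b^j_t,c^j_t)=(1-w^j_t)(b^{j-1}_t,c^{j-1}_t)+w^j_t\,(q^j_t,\theta_j)$
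\ENDIF
\ENDFOR
\STATE Play $p_t=b^J_t$ and observe $r_t$.
\STATE Give each active test the input $d^j_t=\ip{q^j_t-b^{j-1}_t}{r_t}+c^{j-1}_t-\theta_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.}
The analysis tolerates an additive error $(KT)^{-3}$ in each coordinate of $\hat p_I$.
By Hoeffding's inequality, $\E_\xi$ may therefore be replaced by an average over $(KT)^7$
independent draws. Each projection is a convex quadratic program. So FTNL runs in time
polynomial in $K$ and $T$.

\section{Analysis}\label{sec:analysis}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every segmentation and all
distributions $\D_1,\dots,\D_N$ on $[0,1]^K$, FTNL satisfies
\[
R_T\le C\log^6(KT)\,\big(\RF+N\log^4(KT)\big).
\]
\end{theorem}
A worst-case guarantee can be added. Run one more test over $[T]$, with FTNL as the
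incoming strategy and RESET~\cite{reset} as the challenger. By Lemma~\ref{lem:test},
this adds at most $1/T$ to $R_T$. On every reward sequence and every segmentation, the
regret against the best versions in hindsight is then
$O(\sum_i\sqrt{|\T_i|\log K}+\sqrt{T\ell})$.

\subsection{Proof Outline}
Since $R_T\le T\le e^\ell$, we may assume that $\ell$ exceeds any given universal
constant. For $t\in\T_i$ define the handicapped gap
\[
e^j_t=\ip{b^j_t}{\Delta_i}+c^j_t .
\]
Let $\E_t$ be expectation given the rounds before $t$. At a level with an active test,
\begin{equation}\label{eq:id}
e^j_t=e^{j-1}_t-w^j_t\,\E_td^j_t=\ip{q^j_t}{\Delta_i}+\theta_j+(1-w^j_t)\,\E_td^j_t .
\end{equation}
Call an interval $I$ of level $j\ge1$ \emph{clean} if it has a predecessor and
$I^-\cup I$ lies in one segment. Single rounds are also called clean. Both halves of a
clean interval are clean.

\begin{theorem}\label{thm:one}
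If $I\in\I_j$ is clean and $I\subseteq\T_i$, then
$\sum_{t\in I}\E e^j_t\lesssim\ell^5(\rho_i+\ell^4)$.
\end{theorem}
The proof is in the Appendix. Its main step shows that on a clean interval, with high
probability,
\[
\E_t(d^j_t)^2\lesssim\ell^3(\rho_i+\ell^4)\,e^{j-1}_t .
\]
This is the variance condition announced in the introduction. For Gaussian rewards it
comes from the scale invariance and monotonicity of the $\argmax$
(Lemma~\ref{lem:near}). Lemma~\ref{lem:clt} transfers it to all distributions.

We now deduce Theorem~\ref{thm:main}. The maximal clean intervals partition $[T]$. The
parent of a maximal clean interval of level $j$ is not clean, so the interval lies
within the first or the last $2^{j+2}$ rounds of its segment. Each segment therefore
contains at most $8(J+1)$ maximal clean intervals.

Let $j(t)$ be the level of the one containing $t$. The intervals that contain $t$ and
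are not clean are exactly those of level above $j(t)$. By~\eqref{eq:id},
\[
R_T\le\sum_{t=1}^T\E e^J_t=\sum_{t=1}^T\E e^{j(t)}_t
-\sum_{j}\ \sum_{I}\ \E\sum_{t\in I\cap[T]}w^j_td^j_t ,
\]
where $I$ ranges over the intervals of level $j$ that have a predecessor and are not
clean. At most $T$ such intervals meet $[T]$ over all levels, so by
Lemma~\ref{lem:test} they contribute at most $1$. Theorem~\ref{thm:one} now gives
$R_T\lesssim1+(J+1)\sum_i\ell^5(\rho_i+\ell^4)$, which proves Theorem~\ref{thm:main}.

\section{Examples and Lower Bounds}\label{sec:lower}
\subsection{Examples}
Let $\delta=T^{-1/2}$, and consider three kinds of segment.
\begin{enumerate}
\item Any number of versions tie for first place, and all others have gap at least $g$.
By Hoeffding's inequality, with probability $1-1/T$ the leader after $n$ rounds has gap
$O(\sqrt{\ell/n})$. Hence $\rho_i=O(\ell/g)$.
\item The versions are $K\ge\sqrt T$ independent coins. All are fair except one, of mean
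$1/2-\delta$. That one is the sole leader with probability at most $1/K$, so $\rho_i\le1$.
\item Two versions are independent fair coins, and each other version pays $1-\delta$
times their average. One of the two coins is always a leader, so $\rho_i=0$.
\end{enumerate}
On any sequence of such segments, with $g$ constant, FTNL has pseudo-regret
$N\,\mathrm{polylog}(KT)$. In the last two kinds the Bernstein condition fails, and even
a bound in terms of the smallest \emph{positive} gap would give only $\sqrt T$. When
every segment has a unique best version, the bound of~\cite{anh} has fewer logarithms
than the one obtained from the first example.

FTBI does not have the property of Theorem~\ref{thm:main}. The instance below contains a
tie, so it is consistent with the guarantee in~\cite{mvy}.

\begin{proposition}\label{prop:ftbi}
For infinitely many $T$ there is an instance with $K=N=2$ and $\RF\le1$ on which FTBI has
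pseudo-regret $\Omega(\sqrt T)$.
\end{proposition}

\subsection{Lower Bounds}
The next result shows that a logarithm of $T$ is needed, that FTL cannot be replaced by
an arbitrary learner, and that the dependence on $K$ cannot be removed.

\begin{theorem}\label{thm:lower}
For all large $T$, each of the following holds for some family of instances with $N\le2$.
\begin{itemize}
\item[(a)] We have $K=2$ and $\RF=O(1)$ on every instance. Every agent has
$R_T=\Omega(\log T)$ on some instance.
\item[(b)] We have $K=2$, and one fixed learner, restarted at the change point, has
pseudo-regret $O(\log T)$ on every instance. Every agent has $R_T=\Omega(T^{1/3})$ on
some instance.
\item[(c)] We have $K\le4^T$ and $\RF=O(\log T)$ on every instance. Every agent has
$R_T=\Omega(T^{1/3})$ on some instance.
\end{itemize}
\end{theorem}
The learner in (b) is an ordinary non-inferiority test. It keeps the old version for a
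fixed period, then launches the new one unless it looks noticeably worse.

\section{Conclusion}
On every piecewise i.i.d.\ instance, an agent who does not know the change points can
match the restarted leader, up to a polylogarithmic factor and a polylogarithmic cost per
segment. The result is theoretical. We have not optimized the logarithms or the running
time, and we report no experiments. It remains to find the right power of $\log(KT)$,
and to decide whether the guarantee is possible with $\mathrm{poly}(T,\log K)$ calls to
an oracle that returns a leader.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:main}
Fix a segment and drop its index from $\D,\mu,\Delta,\phi,\rho$. Let $X\sim\D$, and let
$\Sigma=\E XX^\top$ be its uncentered second moment, which may be singular. Put
\[
G\sim\mathcal N(0,\Sigma),\qquad \|w\|^2=w^\top\Sigma w,\qquad
\Lambda=\rho+\ell^4,\qquad m_j=\alpha2^j,\qquad \iota=(KT)^{-3}.
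\]
Distances $\dist$ refer to the seminorm $\|\cdot\|$. We have $\|w\|\le\|w\|_1$, and any
two distributions are at distance at most $1$. Also $\theta_j=\min\{1,\ell^4/m_j\}$.

Define $P(x,v)=\E\,\sigma(x+\sqrt v\,G)$. Let $\gamma$ be an independent vector of
i.i.d.\ standard Gumbel variables, and for $\beta>0$ let $\Pi(\lambda,\beta)$ be the law of
\[
\argmax\nolimits_k\,(G_k-\lambda\Delta_k+\beta\gamma_k).
\]
For fixed $y$, the law of $\argmax_k(y_k+\beta\gamma_k)$ is the softmax of $y$ at
temperature $\beta$. Since $\mu+\Delta$ is a constant vector,
\begin{equation}\label{eq:scale}
P(m\mu,v)=\Pi\big(m/\sqrt v,\ \tau/\sqrt v\big).
\end{equation}
We use four lemmas, proved in the following sections.

\begin{lemma}[Gaussian approximation]\label{lem:clt}
There are a universal constant $C_0$ and numbers $a_-\in[\frac34,1]$ and
$a_+\in[1,\frac54]$, depending only on $\ell$, such that the following holds. Let
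$X_1,\dots,X_n$ be i.i.d.\ from $\D$ with $n\le T$. Let $m=\alpha n$, fix
$x\in\mathbb R^K$, and put $\hat p=\E_\xi\,\sigma(x+\sum_s\xi_sX_s)$. With probability at
least $1-T^{-4}$,
\[
e^{-C_0/\ell}P(x+m\mu,a_+m)-\iota\ \le\ \hat p\ \le\ e^{C_0/\ell}P(x+m\mu,a_-m)+\iota .
\]
\end{lemma}

\begin{lemma}[Nearest leader]\label{lem:near}
Let $0\le\lambda\le\lambda'$, $\beta\ge\beta'>0$ and $B\ge1$. Every
$q\in\Q(B\,\Pi(\lambda,\beta))$ satisfies
\[
\dist\Big(q,\ \Q\big(B(e^{4/\ell}\Pi(\lambda',\beta')+\iota)\big)\Big)
\lesssim\ell^{3/2}\big(\lambda'\ip q\Delta+B\beta\ell\big).
\]
\end{lemma}

\begin{lemma}[Comparison with FTL]\label{lem:ftl}
If $2^j$ is at most the length of the segment, then
$\ip{P(m_j\mu,a_-m_j)}{\Delta}\lesssim\Lambda/m_j$.
\end{lemma}

\begin{lemma}[Empirical norms]\label{lem:norm}
Let $I\in\I_j$ be clean, with $j\ge1$. With probability at least $1-T^{-4}$, all $w$ with
$\|w\|_1\le2$ satisfy $\|w\|^2\lesssim\|w\|_I^2+\ell^32^{-j}$ and
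$\|w\|_I^2\lesssim\|w\|^2+\ell^32^{-j}$.
\end{lemma}

Set $\kappa=2C_0+4$. Let $\mathcal E$ be the event that, for every clean interval $I$ of
positive level in the segment, the sample from $I^-$ satisfies the conclusions of
Lemma~\ref{lem:clt} (with $x=0$) and of Lemma~\ref{lem:norm}. Then
$\Prob(\mathcal E)\ge1-2T^{-3}$. Steps 1 to 3 take place on $\mathcal E$ and concern only
such intervals. By Lemmas~\ref{lem:clt} and~\ref{lem:ftl},
\begin{equation}\label{eq:gap}
\ip q\Delta+\theta_j\lesssim\Lambda/m_j\qquad\text{for all }q\in\Q_I,\ I\in\I_j .
\end{equation}

\paragraph{Step 1: moving to a higher level.}
Let $I\in\I_i$ and $I'\in\I_j$, with $1\le i<j$. We claim that every $q\in\Q_I$ satisfies
\begin{equation}\label{eq:step}
\dist(q,\Q_{I'})\lesssim\ell^{3/2}\Big(\sqrt{m_j}\,\ip q\Delta+\frac{\ell^4}{\sqrt{m_i}}\Big).
\end{equation}
If $p'\ge0$ has total mass at least $1$, then any distribution $q\le p'+\delta$ is within
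$\ell_1$-distance $2K\delta$ of $\Q(p')$. To see this, cut $q$ down to $\min\{q,p'\}$ and
put the removed mass where there is room. We call this trimming.

By~\eqref{eq:scale}, $P(m_i\mu,a_-m_i)=\Pi(\lambda,\beta)$ and
$P(m_j\mu,a_+m_j)=\Pi(\lambda',\beta')$, where
\[
\lambda=\sqrt{m_i/a_-}\le\lambda'=\sqrt{m_j/a_+},\qquad
\beta=\tau/\sqrt{a_-m_i}\ge\beta'=\tau/\sqrt{a_+m_j}.
\]
Let $B=e^{(\kappa i+C_0)/\ell}=O(1)$. By the upper bound in Lemma~\ref{lem:clt}, we can
trim $q$ into $\Q(B\,\Pi(\lambda,\beta))$. Lemma~\ref{lem:near} moves the result to a
distribution $q'$ with
\[
q'\le B\big(e^{4/\ell}\Pi(\lambda',\beta')+\iota\big)
\le e^{(\kappa i+2C_0+4)/\ell}\hat p_{I'}+O(\iota)\le e^{\kappa j/\ell}\hat p_{I'}+O(\iota).
\]
The middle inequality is the lower bound in Lemma~\ref{lem:clt}. Now trim $q'$ into
$\Q_{I'}$. Each trimming changes distances and gaps by $O(K\iota)=O(T^{-3})$, which is
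absorbed by the last term of~\eqref{eq:step}. As $\beta\ell\lesssim\ell^4/\sqrt{m_i}$,
the claim follows.

\paragraph{Step 2: distance is controlled by the gap.}
Fix $I\in\I_j$ and $t\in I$. For $i\le j$, let $I_i$ be the interval of level $i$
containing $t$; it is clean. Put $q^0_t=b^0_t$. For $0\le i<j$ and
$z=\ip{q^i_t}{\Delta}+\theta_i$, we claim that
\begin{equation}\label{eq:bern}
\dist(q^i_t,\Q_I)^2\lesssim\ell^3\Lambda z .
\end{equation}
This is trivial if $\theta_i=1$, so assume $i\ge1$ and $\theta_i=\ell^4/m_i$. Let $i'$ be
the least index in $(i,j]$ with $m_{i'}\ge\Lambda/z$, or $i'=j$ if there is none. Then
$m_{i'}\lesssim\Lambda/z$. If $i'=i+1$ this follows from~\eqref{eq:gap}, and otherwise
from $m_{i'-1}<\Lambda/z$.

By~\eqref{eq:step}, moving $q^i_t$ into $\Q_{I_{i'}}$ costs a distance
$O(\ell^{3/2}\sqrt{m_{i'}}\,z)=O(\ell^{3/2}\sqrt{\Lambda z})$. If $i'<j$, continue one
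level at a time. By~\eqref{eq:gap} and~\eqref{eq:step}, the move from level $h$ to level
$h+1$ costs $O(\ell^{3/2}\Lambda/\sqrt{m_h})$. These costs form a geometric series with sum
$O(\ell^{3/2}\Lambda/\sqrt{m_{i'}})=O(\ell^{3/2}\sqrt{\Lambda z})$. This
proves~\eqref{eq:bern}.

\paragraph{Step 3: the variance of the test.}
The pair $(b^{j-1}_t,c^{j-1}_t)$ is a convex combination of the pairs $(q^i_t,\theta_i)$
with $i<j$. The squared distance to a convex set is convex, so~\eqref{eq:bern} gives
$\dist(b^{j-1}_t,\Q_I)^2\lesssim\ell^3\Lambda e^{j-1}_t$. By the definition of $q^j_t$
and both parts of Lemma~\ref{lem:norm},
\[
\|q^j_t-b^{j-1}_t\|^2\lesssim\dist(b^{j-1}_t,\Q_I)^2+\ell^32^{-j}\lesssim\ell^3\Lambda e^{j-1}_t ,
\]
where we used $e^{j-1}_t\ge\theta_j\ge2^{-j}$. Therefore
\begin{equation}\label{eq:var}
\E_t(d^j_t)^2\le2\|q^j_t-b^{j-1}_t\|^2+2c^{j-1}_t\le C_2\,\ell^3\Lambda\,e^{j-1}_t
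\end{equation}
for a universal constant $C_2\ge1$.

\paragraph{Step 4: induction on the level.}
If $4C_2\ell^3\Lambda>T$, the theorem holds because $e^j_t\le2$. Otherwise the grid
contains an $\eta$ with $\frac18\le\eta C_2\ell^3\Lambda\le\frac14$. Let $E_j$ be the
largest value of $\sum_{t\in I}\E e^j_t$ over clean $I\in\I_j$ in the segment. Then
$E_0\le2$. For $j\ge1$, \eqref{eq:id} and Lemma~\ref{lem:test} give
\[
\sum_{t\in I}\E e^j_t\le\E\sum_{t\in I}\Big(\ip{q^j_t}\Delta+\theta_j+\eta\,\E_t(d^j_t)^2\Big)+\frac{4\ell}\eta .
\]
On $\mathcal E$ we bound the summands by~\eqref{eq:gap} and~\eqref{eq:var}. Off
$\mathcal E$ they are at most $4$, which contributes $O(1)$ in expectation. The two halves
of $I$ are clean, so
\[
E_j\le O(\Lambda/\alpha)+\tfrac14\cdot2E_{j-1}+O(\ell^4\Lambda).
\]
Hence $E_j\lesssim\ell^5\Lambda$ for all $j$. This proves Theorem~\ref{thm:one}.

\section{Proof of Lemma~\ref{lem:test}}
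Let $\tilde d_t=0$ if $u_t>1$ and $d_t>0$, and let $\tilde d_t=d_t$ otherwise. In each
case,
\[
(w_t-c)\,d_t\ge(u_t-c)\,\tilde d_t\qquad\text{for }c\in\{0,1\}.
\]
The total wealth starts at $JT^{-2}\le1/T$ and changes by $u_t\tilde d_t$ in round $t$.
All wealths stay positive, so $\sum_tu_t\tilde d_t\ge W_\eta-1/T$, where $W_\eta$ is the
final value. Taking $c=0$ gives the first claim. Next, $e^y\ge y$, and
$\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. So
\[
W_\eta\ge\frac1\eta\ln(\eta W_\eta)\ge\sum_t\tilde d_t-\eta\sum_td_t^2-\frac1\eta\ln\frac{T^2}\eta .
\]
Since $\ln(T^2/\eta)\le3\ell$, taking $c=1$ gives the second claim.

\section{Proof of Lemma~\ref{lem:clt}}
Fix a coordinate $k$. For $v\ge0$ let $\psi(x)=\ln P_k(x,v)\le0$. For $y\in\mathbb R^K$ put
\[
\omega(y)=\frac{\max_ly_l-\min_ly_l}{\tau},\qquad H_x(y)=-y^\top\nabla^2\psi(x)\,y .
\]
Each coordinate of $\sigma(x+y)$ is within a factor $e^{\omega(y)}$ of the same coordinate
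of $\sigma(x)$. Hence $|\psi(x+y)-\psi(x)|\le\omega(y)$.

We will replace the samples by Gaussian steps one at a time. The error of a step has a
gradient part and a curvature part. The gradient part is summable. The curvature part has
a sign, so a small change in the Gaussian variance cancels it.

\paragraph{Step 1: gradient and curvature.}
We show that, for all $x,y,w$,
\begin{gather}
v\,\nabla\psi(x)^\top\Sigma\,\nabla\psi(x)\le2|\psi(x)|,\label{eq:grad}\\
0\le H_x(y)\le\omega(y)^2,\qquad H_{x+w}(y)\le e^{3\omega(w)}H_x(y).\label{eq:curv}
\end{gather}
Let $A=(v\Sigma)^{1/2}$ and $U=-\ln\sigma_k$. Let $\nu_x$ be the probability measure on
$\mathbb R^K$ with density proportional to $e^{-V}$, where $V(z)=U(x+Az)+|z|^2/2$.
Gaussian integration by parts gives $A\nabla\psi(x)=\E_{\nu_x}z$. The relative entropy of
$\nu_x$ with respect to the standard Gaussian is at least $\frac12|\E_{\nu_x}z|^2$, by the
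Donsker--Varadhan inequality for linear functions. It equals
$\E_{\nu_x}\ln\sigma_k(x+Az)-\psi(x)\le|\psi(x)|$. This proves~\eqref{eq:grad}.

For~\eqref{eq:curv}, differentiating twice gives
\[
H_x(y)=\E_{\nu_x}\big[y^\top\nabla^2U(x+Az)\,y\big]-\Var_{\nu_x}(f),\qquad
f(z)=\ip{\nabla U(x+Az)}{y}.
\]
For $u\in C_c^\infty(\mathbb R^K)$ let $Lu=\operatorname{tr}\nabla^2u-\ip{\nabla V}{\nabla u}$.
Integration by parts under $\nu_x$ gives
\[
\E[f\,Lu]=-\E\ip{\nabla f}{\nabla u},\qquad
\E(Lu)^2=\E\big[\|\nabla^2u\|_F^2+\nabla u^\top\nabla^2V\,\nabla u\big].
\]
The functions $Lu$ are dense among the mean-zero functions in $L^2(\nu_x)$;
see~\cite{cfm}. (A function $h\in L^2(\nu_x)$ orthogonal to all of them is smooth with
$Lh=0$, by elliptic regularity. Then $\E|\nabla(\chi h)|^2=\E\,h^2|\nabla\chi|^2$ for every
cutoff $\chi$, and letting the cutoffs expand shows that $h$ is constant.) Therefore
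$\Var(f)=\sup_u\{2\E[fLu]-\E(Lu)^2\}$. Substituting and completing the square,
\begin{equation}\label{eq:bbn}
H_x(y)=\inf_{u}\ \E_{\nu_x}\Big[(y+A\nabla u)^\top\nabla^2U(x+Az)\,(y+A\nabla u)
+|\nabla u|^2+\|\nabla^2u\|_F^2\Big].
\end{equation}
Now $y^\top\nabla^2U(x)\,y=\tau^{-2}\min_c\sum_l\sigma_l(x)(y_l-c)^2$. So the integrand
in~\eqref{eq:bbn} is nonnegative, and $u=0$ gives $H_x(y)\le\omega(y)^2$. Replacing $x$ by
$x+w$ multiplies the integrand by at most $e^{\omega(w)}$, and the density of $\nu_x$ by at
most $e^{2\omega(w)}$. This proves~\eqref{eq:curv}.

\paragraph{Step 2: a Taylor expansion.}
Fix $x$, and write $g(y)=\ip{\nabla\psi(x)}y$, $H=H_x$ and $D(y)=\psi(x+y)-\psi(x)$. We
suppress the argument $y$. We have $|g|,|D|\le\omega$. By~\eqref{eq:curv}, $g-D$ lies
between $\frac12e^{-3\omega}H$ and $\frac12e^{3\omega}H$. Hence
$|D^2-g^2|\le\omega e^{3\omega}H$. Together with
$|e^D-1-D-\frac12D^2|\le\omega e^\omega D^2$, this gives
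\begin{equation}\label{eq:taylor}
\big|e^D-1-g-\tfrac12(g^2-H)\big|\lesssim\omega e^{5\omega}(g^2+H).
\end{equation}
Put $\Gamma=\E g(X)^2$, $\Theta=\E H(X)$ and $\Xi=\Gamma+\Theta\le2\tau^{-2}$. These
values do not change if $X$ is replaced by $G$. By convexity, $g(\mu)^2+H(\mu)\le\Xi$.

\paragraph{Step 3: one replacement.}
For a positive function $F$ and $r=\pm\ell^2$, define
\[
M_rF(x)=\Big(\E_X\big[(1-\alpha)F(x)+\alpha F(x+X)\big]^r\Big)^{1/r}.
\]
Take $F=e^\psi$ and let $Z=\alpha(e^{D(X)}-1)$. Since $\omega(X)\le1/\tau$, we have
$|rZ|\le2\tau^{-2}$ and $\E Z^2\lesssim\alpha^2\Xi$. Thus
$\frac1r\ln\E(1+Z)^r=\E Z+O(|r|\,\E Z^2)$. Using~\eqref{eq:taylor} and $|r|\alpha=1/\tau$,
\begin{equation}\label{eq:data}
\ln\frac{M_rF(x)}{F(x)}=\alpha g(\mu)+\frac\alpha2(\Gamma-\Theta)+O(\alpha\Xi/\tau).
\end{equation}
Next let $Y=\alpha\mu+\sqrt{a\alpha}\,G$, with $a\in[\frac34,\frac54]$. Each $G_l$ has
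variance at most $1$, so by Jensen's inequality
\[
\E e^{\tau\omega(Y)}\le e^\alpha\big(\E e^{\max_l|G_l|}\big)^{2\sqrt{a\alpha}}
\le e^\alpha(2K\sqrt e)^{2\sqrt{a\alpha}}=O(1).
\]
It follows that $\E[\omega(Y)^2e^{10\omega(Y)}]\lesssim\tau^{-2}$ and
$\E e^{\omega(Y)}\le2$. Since $g^2+H$ is a positive semidefinite quadratic form,
$\E(g(Y)^2+H(Y))^2\lesssim\alpha^2\Xi^2$. By~\eqref{eq:taylor}, the Cauchy--Schwarz
inequality and $\alpha\le1/\tau$,
\[
\E e^{D(Y)}-1=\alpha g(\mu)+\frac{a\alpha}2(\Gamma-\Theta)+O(\alpha\Xi/\tau).
\]
The square of this quantity is $O(\alpha^2\Xi)$, so $\ln\E e^{D(Y)}$ has the same
expansion. Subtracting it from~\eqref{eq:data}, we get a universal $C_1$ with
\[
\Big|\ln\frac{M_rF(x)}{\E F(x+Y)}-\frac{(1-a)\alpha}2(\Gamma-\Theta)\Big|
\le\frac{C_1\alpha}\tau(\Gamma+\Theta).
\]
Choose $a_\pm=1\pm2C_1/\tau$. The terms in $\Theta$ cancel, and
\begin{equation}\label{eq:onestep}
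\ln\frac{M_rF(x)}{\E F(x+Y)}\le\frac{2C_1\alpha\Gamma}\tau\ \ \text{if }a=a_-,\qquad
\ln\frac{M_rF(x)}{\E F(x+Y)}\ge-\frac{2C_1\alpha\Gamma}\tau\ \ \text{if }a=a_+ .
\end{equation}

\paragraph{Step 4: all replacements.}
From now on $r=\ell^2$. Let $F^\pm_s(x)=P_k(x+s\alpha\mu,\,a_\pm s\alpha)$. Then
$F^\pm_0=\sigma_k$, and $F^\pm_{s+1}(x)=\E F^\pm_s(x+Y)$ with $a=a_\pm$. Put
$\iota'=\iota/(2T)$. We claim that there are numbers
$0\le\delta_s\lesssim\ell/(\tau(s+1))$ such that, everywhere,
\begin{equation}\label{eq:floor}
M_rF^-_s\le e^{\delta_s}F^-_{s+1}+\iota',\qquad
M_{-r}F^+_s\ge e^{-\delta_s}F^+_{s+1}-\iota' .
\end{equation}
Where $F^-_s\le\iota'/2$ the first inequality holds because $M_rF^-_s\le2F^-_s$. Where
$F^+_s\le\iota'/2$ the second holds because $F^+_{s+1}\le2F^+_s$. Elsewhere the relevant
$|\psi|$ is $O(\ell)$. Then $\alpha\Gamma\lesssim\ell/(s+1)$, by~\eqref{eq:grad} if
$s\ge1$ and by $\Gamma\le1$ if $s=0$. So~\eqref{eq:onestep} gives~\eqref{eq:floor}. The
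total is $\delta:=\sum_{s<n}\delta_s\lesssim\ell^2/\tau=1/\ell$.

Both operators are monotone and positively homogeneous, and they fix constants. By
Minkowski's inequality and its reverse, $M_r$ is subadditive and $M_{-r}$ is
superadditive. Induction on $s\le n$ using~\eqref{eq:floor} gives
\[
M_r^s\sigma_k\le e^{\delta_0+\dots+\delta_{s-1}}(F^-_s+s\iota'),\qquad
M_{-r}^s(\sigma_k+n\iota')\ge e^{-\delta_0-\dots-\delta_{s-1}}\big(F^+_s+(n-s)\iota'\big).
\]
The same two inequalities of Minkowski let us move the $L^{\pm r}$ mean over $X_n$ inside
the expectation over $\xi_1,\dots,\xi_{n-1}$. Doing so successively for $X_n,\dots,X_1$,
\begin{align*}
(\E\,\hat p_k^{\,r})^{1/r}&\le M_r^n\sigma_k(x)\le e^\delta\big(F^-_n(x)+n\iota'\big),\\
\big(\E(\hat p_k+n\iota')^{-r}\big)^{-1/r}&\ge M_{-r}^n(\sigma_k+n\iota')(x)\ge e^{-\delta}F^+_n(x).
\end{align*}
By Markov's inequality, $\hat p_k$ exceeds $e^{5/\ell}$ times the first bound with
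probability at most $e^{-5r/\ell}=(KT)^{-5}$. Likewise, $\hat p_k+n\iota'$ falls below
$e^{-5/\ell}$ times the second bound with probability at most $(KT)^{-5}$. We have
$n\iota'\le\iota/2$ and $e^{\delta+5/\ell}\le2$. A union bound over $k$ proves the lemma.

\section{Proof of Lemma~\ref{lem:near}}
Write $\Pi=\Pi(\lambda,\beta)$ and $\Pi'=\Pi(\lambda',\beta')$, and let $\Q'$ be the
target set. Let $A=\Sigma^{1/2}$, so that $G=AZ$ with $Z$ standard Gaussian and
$\|w\|=|Aw|$. The set $A\Q'$ is compact and convex. By separation, it suffices to find,
for each unit vector $u$, some $q'\in\Q'$ for which $\ip{q-q'}{Au}$ is at most the stated
bound.

Let $y=Au$ and $h=\ell^{-3/2}$. Using the same $Z$ and $\gamma$, define
\[
k=\argmax(AZ-\lambda\Delta+\beta\gamma),\qquad
k'=\argmax\big(A(Z+hu)-\lambda'\Delta+\beta'\gamma\big).
\]
Index $k$ is at least as good as $k'$ for the first objective, and $k'$ is at least as
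good as $k$ for the second. Adding these two inequalities and using $\Delta\ge0$,
\begin{equation}\label{eq:mono}
h(y_k-y_{k'})\le(\lambda'-\lambda)(\Delta_k-\Delta_{k'})+(\beta-\beta')(\gamma_k-\gamma_{k'})
\le\lambda'\Delta_k+2\beta\max_l|\gamma_l| .
\end{equation}
Reweight the probability space by the density $q_k/\Pi_k\le B$. Under the new measure $k$
has law $q$. Let $q'$ be the law of $k'$ under it. Since $\E\max_l|\gamma_l|\lesssim\ell$
under the original measure, \eqref{eq:mono} gives
\[
\ip{q-q'}{y}\lesssim h^{-1}\big(\lambda'\ip q\Delta+B\beta\ell\big).
\]
It remains to check that $q'\in\Q'$. The density of $Z+hu$ relative to $Z$ is
$e^{h\ip uz-h^2/2}$, which is at most $e^{4/\ell}$ when $\ip uz\le4\sqrt\ell$. Also
$\Prob\{\ip u{Z+hu}>4\sqrt\ell\}\le e^{-9\ell/2}\le\iota$. Hence
$q'_l\le B\,\Prob\{k'=l\}\le B(e^{4/\ell}\Pi'_l+\iota)$ for every $l$.

\section{Proof of Lemma~\ref{lem:ftl}}
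Say that a distribution $q$ is a $\delta$-maximizer of $y$ if
$\ip qy\ge\max_ly_l-\delta$. The softmax of $y$ at temperature $\beta$ is a
$(\beta\ln K)$-maximizer. If $q$ is a $\delta$-maximizer of $y$ and $q'$ is a
$\delta'$-maximizer of $y-s\Delta$ with $s>0$, then adding the two inequalities gives
\begin{equation}\label{eq:approx}
\ip{q'}\Delta\le\ip q\Delta+(\delta+\delta')/s .
\end{equation}
Let $n=2^j$ and $m=m_j$. If $n<32$ then $\Lambda/m\ge1$ and there is nothing to prove.
Otherwise take an integer $n'\in(n/32,n/16]$ and put $m'=\alpha n'$. Let
$S=\sum_{s\le n'}\xi_sX_s$. It is a sum of $N_{n'}\sim\mathrm{Bin}(n',\alpha)$ independent
draws from $\D$. Applying~\eqref{eq:approx} to the best leader of $S$,
\[
\E\ip{\sigma(S-m'\Delta)}\Delta\le\E\phi(N_{n'})+O(\ell^4/m).
\]
The lower bound of Lemma~\ref{lem:clt}, with $x=-m'\Delta$, now gives
\[
\ip{P(2m'\mu,a_+m')}\Delta\lesssim\E\phi(N_{n'})+\ell^4/m .
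\]
By~\eqref{eq:scale}, $P(2m'\mu,a_+m')=\Pi(\lambda,\beta)$ and
$P(m\mu,a_-m)=\Pi(\lambda',\beta')$, with $\lambda\le\sqrt m/2$, $\lambda'\ge\sqrt m$ and
$\beta,\beta'\lesssim\tau/\sqrt m$. Apply~\eqref{eq:approx} for each value of $G$, with
$y=G-\lambda\Delta$ and $s=\lambda'-\lambda$. This yields
\[
\ip{P(m\mu,a_-m)}\Delta\lesssim\E\phi(N_{n'})+\ell^4/m .
\]
Finally, $\sum_{n'\ge0}\Prob\{N_{n'}=i\}=1/\alpha$ for each $i$. For our values of $n'$,
$N_{n'}$ is smaller than the length of the segment. So the average of $\E\phi(N_{n'})$
over these $n/32$ values is at most $32\rho/(\alpha n)=32\rho/m$.

\section{Proof of Lemma~\ref{lem:norm}}
Bounds of this kind are known~\cite{sst}. We give a short proof by the sampling argument
of~\cite{sfbl}. By scaling, assume $\|w\|_1\le1$. Let $n=2^j$, and let $\Prob_1,\Prob_2$
be $\D$ and the empirical distribution on $I^-$, in either order.

For each power of two $h\in[1/T,1]$, let $s_h=\lceil32\ell/h^2\rceil$. Let $\mathcal W_h$
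be the set of averages of $s_h$ vectors from the set consisting of $0$ and the signed
coordinate vectors. Then $|\mathcal W_h|\le(2K+1)^{s_h}$. By the multiplicative Chernoff
bounds and a union bound, with probability at least $1-T^{-4}$, for both orders, all $h$
and all $\tilde w\in\mathcal W_h$,
\[
\Prob_1\{|\ip{\tilde w}X|\ge h/2\}\le2\,\Prob_2\{|\ip{\tilde w}X|\ge h/2\}+O(s_h\ell/n).
\]
Given $w$, form $\tilde w\in\mathcal W_h$ from $s_h$ independent vectors with mean $w$.
For each fixed $x\in[0,1]^K$, Hoeffding's inequality gives $|\ip{\tilde w-w}x|\le h/4$
with probability at least $1-1/T$. Averaging the last display over $\tilde w$,
\[
\Prob_1\{|\ip wX|\ge h\}\le2\,\Prob_2\{|\ip wX|\ge h/4\}+O\big(\ell^2/(h^2n)\big).
\]
Multiply by $h^2$ and sum over the $O(\ell)$ values of $h$. This gives
$\E_1\ip wX^2\lesssim\E_2\ip wX^2+\ell^3/n$.

\section{Proof of Proposition~\ref{prop:ftbi}}
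FTBI uses the intervals $[a2^j,(a+1)2^j-1]$ with $a\ge1$. On each interval containing the
current round, the weight of a version is its reward since the interval began minus the
agent's. FTBI plays a version holding the largest weight.

Let $n$ be a power of two and $T=4n-1$. Before round $3n$ the rewards are $(1,0)$ or
$(0,1)$ with equal probability. From round $3n$ on they are constant, equal to $(1,0)$ in
one instance and $(0,1)$ in the other. In both, $\RF\le1$.

The only interval containing round $3n$ that began earlier is $[2n,4n-1]$. Let $W_1,W_2$
be its weights just before that round, and let $D=|W_1^+-W_2^+|$. Suppose $W_1^+>W_2^+$
and the rewards become $(0,1)$. After $s$ further plays of version $1$, its largest weight
is still $W_1^+$, while that of version $2$ is at most $W_2^++s$. So FTBI makes at least
$D$ mistakes; note that $D\le n$. The other case is symmetric. Hence the two
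pseudo-regrets sum to at least $\E D$.

The weights are martingales that never move in the same round, so
$\E W_1=\E W_2=\E W_1W_2=0$. Their difference $S$ is a simple random walk of $n$ steps,
and $D\le|S|$. Let $M=\min\{W_1^+,W_2^+\}$. Then
\begin{gather*}
\E M+\E D\ge\E\max\{W_1,W_2\}=\tfrac12\E|S|,\\
(\E M)^2\le\E(W_1W_2)^+=\E(W_1W_2)^-\le\E[D|S|]\le\big(\E D\cdot\E|S|^3\big)^{1/2}.
\end{gather*}
Since $\E|S|=\Omega(\sqrt n)$ and $\E|S|^3=O(n^{3/2})$, we get $\E D=\Omega(\sqrt n)$.

\section{Proof of Theorem~\ref{thm:lower}}
In each family the rewards follow $\D$ up to some round and $\D'$ afterwards. Either
segment may be empty.

\paragraph{(a)}
Version $1$ pays $1/2$. Version $2$ is a coin with mean $3/4$ under $\D$ and $1/4$ under
$\D'$. By Hoeffding's inequality, $\RF=O(1)$. Suppose an agent has $R_T\le\ln T$ when
$\D$ holds throughout. Let $n=\lfloor\frac12\log_3T\rfloor$. In some window of $n$ rounds
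the agent plays version $1$ at most $8n\ln T/T$ times in expectation. Change to $\D'$ at
the start of this window. Up to its end the likelihood ratio is at most $3^n\le\sqrt T$,
so version $1$ is played there at most $n/2$ times in expectation. Thus $R_T\ge n/8$.

\paragraph{(b)}
Let $h=T^{-1/3}$. Version $1$ pays $1/2$, and version $2$ pays $1/2+\zeta/4$ for a random
sign $\zeta$. The mean of $\zeta/4$ is $h^2$ under $\D$ and $-h$ under $\D'$. The learner
plays version $1$ for $\lceil h^{-2}\ln T\rceil$ rounds. It then commits to version $2$ if
that version's average is at least $1/2-h/2$, and to version $1$ otherwise. It commits
wrongly with probability at most $T^{-2}$, so its pseudo-regret on either segment is
$O(\log T)$.

Consider any agent when $\D$ holds throughout. If it plays version $1$ at least $T/2$
times in expectation, then $R_T\ge Th^2/2=T^{1/3}/2$. Otherwise let
$n=\lfloor ch^{-2}\rfloor$ for a small constant $c$. In some window of $n$ rounds it plays
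version $2$ at least $n/3$ times in expectation. Change to $\D'$ at the start of this
window. Up to its end the two laws have relative entropy $O(nh^2)=O(c)$. By Pinsker's
inequality, their total variation distance is at most $1/6$ if $c$ is small enough. Hence
$R_T\ge hn/6=\Omega(T^{1/3})$.

\paragraph{(c)}
In the instances of (b), replace version $1$ by $T^{C}$ copies, for a large integer
constant $C$, and add independent fair noise $\pm1/4$ to each. Replace version $2$ by
$T2^T$ copies that share $\zeta$, and add independent fair noise $\pm h/2$ to each. An
agent for (b) can simulate this noise, so the lower bound of (b) still holds.

To bound $\RF$, subtract $1/2$ from all rewards and consider the first $n$ rounds of a
segment, where $n\ge1/h$. The following hold together with probability $1-O(T^{-2})$.
\begin{itemize}
\item Some copy of version $2$ has had only positive noise. So the best total in its group
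is $\frac14\sum_{s\le n}\zeta_s+hn/2$.
\item The sum $\sum_{s\le n}\zeta_s$ differs from its mean by less than $3\sqrt{n\ln T}$.
\item The best total among the copies of version $1$ is at least $\frac34\sqrt{n\ln T}$ and
at most $O(\sqrt{n\ln T})$. The upper bound is Hoeffding's inequality. For the lower bound,
Stirling's formula shows that each copy reaches this level with probability at least
$T^{-C'}$ for a universal $C'$, and we take $C\ge C'+1$.
\end{itemize}
On this event, under $\D'$, the leader is a copy of version $1$. So FTL loses $O(1)$ on
that segment. Under $\D$ the leader is a copy of version $2$ once $n$ exceeds a constant
times $h^{-2}\ln T$. So FTL loses $O(\log T)$ on that segment.

\end{document}
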